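# UNBIASED GENERATION CAN CHANGE THE SCALING LAW OF RECURSIVE TRAINING: SHARP EXPONENTS FOR A ZIPF MEMORIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memorizing model retrained on size-$T$ subsamples of a growing pool of its own outputs keeps the clean Zipf error rate $T^{-c}$, a fact attributed to unbiased generation. We determine how far that guarantee extends. We allow any generator that is exactly unbiased over a random key, shared by one batch and redrawn each generation, as in a batch-keyed distortion-free watermark. The worst limiting error in this class is $\Theta((\log T)^{-c})$. If every item carries a fraction $\rho\in(0,1)$ of its surprisal as information about the key, no design keeps the clean exponent. The error is then at least $T^{-c\theta(\rho)-o(1)}$ for an explicit $\theta(\rho)<1$, and we construct a generator attaining this. When the key rescales items by a fixed law, in a convex-order sense, $I$ nats of key information shrink the effective real corpus by a factor $\Theta(e^{I})$. Log loss measures the opposite direction of the divergence. A fixed cap of $\Lambda$ nats on every item's excess loss certifies the exponent $ce^{-\Lambda}$ and no better one.

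## 1 INTRODUCTION

Training on model output erodes rare items when synthetic data replace real data (Shumailov et al., 2024), and keeping all earlier data limits the damage (Gerstgrasser et al., 2024). Anonymous (2027), our source paper, extends the second finding to a fixed training budget $T$. For a memorizer on Zipf data with tail index $\beta$, the error stays $O(T^{-c})$ with $c=1-1/\beta$, however many generations pass. That paper credits unbiased generation, which makes each item's pool frequency a martingale. It also proposes judging interventions by log loss within frequency bands.

Its proof treats one unbiased generator, independent sampling from the training frequencies. There are many others. A distortion-free watermark reweights the model with a key and is correct on average over keys. A sampler that shares a fresh seed across a batch is correct on average over seeds. Both preserve the martingale. We ask whether they preserve the rate, and whether their log loss can tell us.

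We answer both questions in the same memorization model, with one key per generation.

**An effective corpus size.** Suppose the key multiplies an item's probability by a factor $R$ whose law does not depend on the item or the generation. Then the process behaves like a clean corpus of $Te^{-I}$ samples, where $I=\mathbb E[R\log R]$. Theorem 1 gives the precise convex-order hypotheses and holds for every source distribution.

**A sharp lower bound.** For Zipf data, every unbiased generator that carries a fraction $\rho$ of each item's surprisal as key information loses a power of $T$. This holds even if it adapts to the whole history. Theorem 2 finds the best possible exponent.

**The limits of log loss.** Theorem 3 gives the worst-case order of the error under any fixed per-item cap on log loss, including no cap. Proposition 1 exhibits two generators whose log losses and scaling exponents are ordered oppositely.

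## 2 Related Work

**Accumulation.** Kazdan et al. (2025) introduced accumulate-subsample, and Dey & Donoho (2024) left its long-run behavior open. The closest result is Theorem 1 of Anonymous (2027). Its rate is the case $R\equiv1$ of our Theorem 1(a), and our bounds agree with it for the generator it analyzes. Dohmatob et al. (2024) change scaling laws by cutting or narrowing the tail. Barzilai & Shamir (2025) construct irregular families on which maximum likelihood collapses despite accumulation. Borkar (2025) derives collapse from martingale convergence when data are replaced. Here data accumulate, the learner is a plain memorizer, and the bias is zero.

**Shared randomness.** Unbiased keyed samplers are due to Aaronson & Kirchner (2022), Kuditipudi et al. (2024) and Hu et al. (2024), and our basic examples are variants of theirs. He et al. (2026) measure watermark strength by an expected KL divergence, which we use item by item. Chen et al. (2026) show that stacked watermarks reduce entropy. Kanabar & Gastpar (2026) study watermark detectors in recursive estimation, setting aside the watermark's effect on the samples. Liu & Han (2026) study shared seeds experimentally and observe that a refreshed shared seed has zero bias but large variance. They do not derive a rate for the lost mass.

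**Tools.** The square-root potential of Lemma 2 is Kakutani's (1948). The role of $R\log R$ parallels the criterion of Kesten & Stigum (1966). The last step of Theorem 3 compares the pool with a Pólya urn (Blackwell & MacQueen, 1973).

## 3 Setting and Theory

**Setting.** Fix an influx rate $k>0$. Let $T\ge3$ with $kT$ an integer, and write $L=\log T$. The real corpus consists of $T$ independent draws from $p$ and has empirical law $u_0$. Generation $n\ge0$ has three steps.

1. A training set of $T$ independent draws from the pool law $u_n$ has empirical law $f_n$.
2. The generator draws a probability vector $q_n$, whose randomness we call the *key*. It is *unbiased*: given the history and the training set, $q_n$ has mean $f_n$. Its rule may depend on $n$, $T$ and the history.
3. A batch of $kT$ independent draws from $q_n$, with empirical law $g_n$, joins the pool:

$$u_{n+1}=(1-a_n)u_n+a_ng_n,\qquad a_n=\frac1{n+1+1/k}.$$

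The source paper takes $q_n=f_n$. Following Hutter (2021), the error $E_n$ is the $p$-mass of the items absent from the training set. Each $u_n(i)$ is a bounded martingale, so

$$\mathbb E[E_n]=\sum_i p_i\,\mathbb E(1-u_n(i))^T$$

is nondecreasing in $n$. We write $\mathcal E$ for its limit.

*Zipf data* means $p_i\propto i^{-\beta}$ with $\beta>1$. With $c=1-1/\beta$, summing the power law gives, for $0<x\le1$,

$$\sum_i\min(p_i,x)\;\asymp\;\sum_{i:\,p_i\le x}p_i\;\asymp\;x^c. \tag{1}$$

**Loss and strength.** An item in the training set has *multiplier* $r=q_n(i)/f_n(i)$, which has mean one. For absent items set $r=1$. Averaging over the key alone, define

$$\Delta_n(i)=\mathbb E[-\log r],\qquad I_n(i)=\mathbb E[r\log r].$$

The *loss* $\Delta_n(i)$ is the expected excess log loss of $q_n$ over $f_n$ on a held-out occurrence of $i$. Excess band losses are weighted averages of it. The *strength* $I_n(i)$ is the expected log-likelihood ratio that a generated occurrence of $i$ gives a detector holding the key. It lies between $0$ and the surprisal $\log(1/f_n(i))$. Weighted by $f_n$, the two quantities sum to $\mathbb E\,\mathrm{KL}(f_n\|q_n)$ and $\mathbb E\,\mathrm{KL}(q_n\|f_n)$ respectively.

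**Two examples.** The *burst generator* with share $\eta$ outputs $(1-\eta)f+\eta\delta_U$ with $U\sim f$. At $\eta=1$ it is Gumbel-max sampling with a shared key.

The *window generator* $W_B$, for $B\ge1$, arranges the items as arcs of lengths $f(i)$ on a circle of circumference one. It draws a uniformly placed window of length $1/B$ and gives each item $B$ times its overlap with the window. Its multipliers satisfy

$$\mathbb E r=1,\qquad 0\le r\le B,\qquad \Pr(r>0)\le f(i)+1/B. \tag{2}$$

### 3.1 Two Supermartingales

Fix an item and drop its index. Let $\mathcal F_n$ be the history through the formation of $u_n$, and set

$$\psi(x)=\frac{x^2}{1+x},\qquad \chi(x)=\big(\sqrt{1+x_+}-1\big)^2 .$$

Both functions are convex, $\psi$ on $(-1,\infty)$ and $\chi$ on $\mathbb R$. Constants $C$ depend only on $k$ unless we say otherwise. All proofs are in Appendix A.

**Lemma 1 (survival).** *Let $Z_n=Tu_n$, $\xi_n=Tf_n/(1+Z_n)$ and $b_n=\mathbb E[\psi(a_nr\xi_n)\mid\mathcal F_n]$. Then $\mathbb E[\xi_n^2\mid\mathcal F_n]\le\mathbb E[\xi_n\mid\mathcal F_n]\le1$ and $b_n\le Ta_n^2$. For a constant $C_0=C_0(k)$,*

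$$\mathbb E\Big[\frac1{1+Z_{n+1}}\,\Big|\,\mathcal F_n\Big]\le\frac{\exp(b_n+C_0a_n^2)}{1+Z_n}.$$

*In particular, if $b_n\le\bar b_n$ for every item, with $\bar b_n$ deterministic, then*

$$\mathcal E\le\sum_i\min\Big\{p_i,\ \frac CT\exp\Big(\sum_n\bar b_n\Big)\Big\}. \tag{3}$$

**Lemma 2 (dilution).** *Let $Y_n=q_n/u_n$, with $Y_n=1$ if $u_n=0$, and let $d_n=\mathbb E[\chi(a_n(Y_n-1))\mid\mathcal F_n]$. With probability at least $3/4$,*

$$u_n\le16\,p\,\exp\Big(-\sum_{m<n}d_m\Big)\quad\text{for all }n. \tag{4}$$

**Lemma 3 (summation over generations).** *For $x\ge0$,*

$$\sum_n\psi(a_nx)\le x\log x+C(1+x),\qquad \sum_n\chi(a_n(x-1))\ge x\log x-C(1+x).$$

Together the lemmas describe the mechanism. At generation $n$, a multiplier much larger than $n$ contributes to the mean but arrives too rarely to replenish a typical item. A multiplier of size $r$ is therefore useless for about $r$ generations, over which the dilution rates $a_n$ sum to $\log r$. Weighting by its share of the mean gives $\mathbb E[r\log r]$.

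### 3.2 The Effective Corpus Size

Write $r\preceq R$ if $\mathbb E\varphi(r)\le\mathbb E\varphi(R)$ for all convex $\varphi$. The law of $r$ is taken given the history and the training set.

**Theorem 1** (Strength shrinks the real corpus)**.** *Let $p$ be any distribution. Let $R\ge0$ have mean one and $I=\mathbb E[R\log R]<\infty$.*

***(a)*** *If $r\preceq R$ for every item at every generation, then*

$$\mathcal E\le\sum_i\min\{p_i,\ Ce^I/T\}.$$

***(b)*** *Let $f_*\ge1/T$. If $R\preceq r$ whenever $0<f_n(i)\le f_*$, then*

$$\mathcal E\ge\frac12\sum_{i:\ p_i\le\min(f_*,\,e^I/T)/C}p_i .$$

The constants do not depend on $R$, so $I$ may grow with $T$. For Zipf data the bounds match whenever both hypotheses hold, with values of $I$ that differ by $O(1)$ and with $e^I/T\le f_*\le1$. The error is then $\Theta((Te^{-I})^{-c})$.

**Corollary 1.** *On Zipf data, for $\eta\in[0,1]$ and $2\le B\le\sqrt T$, the generator $(1-\eta)f+\eta W_B(f)$ has $\mathcal E\asymp(B^\eta/T)^c$. The constants depend only on $k$ and $\beta$.*

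### 3.3 A Lower Bound for Every Generator of a Given Strength

A designer could try to escape Theorem 1 by varying the multiplier law across items and generations. Say that a family of unbiased generators, indexed by $T$, has *relative strength $\rho$* if for some $\kappa_T=o(\log T)$, almost surely,

$$I_n(i)\ge\rho\log\frac1{f_n(i)}-\kappa_T\quad\text{for all }n\text{ and all }i\text{ with }f_n(i)>0. \tag{5}$$

Define

$$\theta(\rho)=\exp\Big(-\int_0^\rho\frac{\rho-s}{1-(1+\rho)s+s^2}\,ds\Big). \tag{6}$$

**Theorem 2** (Optimal exponent at a given strength)**.** *Fix $\rho\in(0,1)$ and Zipf data, and let $T\to\infty$.*

***(a)*** *Every family of relative strength $\rho$ has $\mathcal E\ge\mathbb E[E_T]\ge T^{-c\theta(\rho)-o(1)}$.*

***(b)*** *Some family of relative strength $\rho$, with $\kappa_T=O(\log\log T)$, has $\mathcal E=T^{-c\theta(\rho)+o(1)}$.*

We have $\theta(\rho)<1$ for every $\rho>0$, and $\theta(\rho)\to0$ as $\rho\to1$. At $\rho=0.25,\ 0.5,\ 0.75,\ 0.9$ its values are about $0.97,\ 0.85,\ 0.62,\ 0.38$.

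**Origin of the exponent.** Consider an item of surprisal $z$ at time $t=\log(1/a_n)$. Multipliers well below $e^t$ are harmless, but they supply at most $t$ nats. Any further strength is bought most cheaply with the largest possible multiplier, $e^z$. The share $F$ spent on it must satisfy $(1-F)t+Fz\ge\rho z$, and that share is lost to dilution. This leads to

$$\frac{dz}{dt}=F(t,z),\qquad F(t,z)=\begin{cases}\dfrac{\rho z-t}{z-t},&0\le t<\rho z,\\[4pt]0,&\text{otherwise.}\end{cases} \tag{7}$$

The flow carries $z(0)$ to $z(0)/\theta(\rho)$, and an item is lost once $z$ passes $\log T$.

## 4 What the Generator's Log Loss Can Certify

A cap on every item's loss implies the same cap on every band, under any banding of the training items. It is the strongest guarantee of this form that a band decomposition of the generator could give.

**Theorem 3** (Worst case under a loss cap)**.** *Fix $\Lambda\in[0,\infty]$ and Zipf data. Over all unbiased generators with $\Delta_n(i)\le\Lambda$ for every $n$ and $i$,*

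$$\sup\mathcal E\asymp\begin{cases}T^{-ce^{-\Lambda}},&\Lambda<\infty,\\ (\log T)^{-c},&\Lambda=\infty.\end{cases}$$

*The constants depend on $k$, $\beta$ and $\Lambda$. The burst generator with share $1-e^{-\Lambda}$ attains this order.*

The certified exponent is thus $c$ divided by the permitted perplexity ratio $e^{\Lambda}$. Unbiasedness alone certifies no power law. The burst generator with share $\rho$ has relative strength $\rho$, by (10) below, and exponent $c(1-\rho)$. At $\rho=1/2$, the design of Theorem 2 improves this from $0.5c$ to $0.85c$.

A large loss, on the other hand, need not cost any exponent.

**Proposition 1** (Item-by-item reversal)**.** *Fix $\alpha\in(0,1)$ and $M>0$. There are unbiased generators $A$ and $A'$, with bounded losses and independent of $n$ and $T$, that have two properties.*

***(a)*** *On any common training set, every item with $0<f(i)\le1/2$ has loss at least $M$ nats lower under $A$ than under $A'$.*

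***(b)*** *On Zipf data, $\mathcal E\asymp T^{-c\alpha}$ under $A$ and $\mathcal E\asymp T^{-c}$ under $A'$.*

If $p_1<1/2$, then with probability tending to one no item holds more than half of the generation-0 training set. In expectation over the key, every band of training items then prefers $A$, and so does their aggregate. Yet $A$ has the smaller exponent.

## 5 Limitations and Conclusion

**Scope.** The model has one context and one key per batch. A scheme that uses independent randomness for each sample corresponds to $q_n=f_n$ and pays none of these costs. We run no experiments and make no quantitative claim about deployed watermarks. Theorem 2 needs strength on rare items, so it does not cover a generator that is strong only on common ones.

**Time scale.** Since $u_n\ge u_0/(1+nk)$, a polynomial loss takes polynomially many generations.

**Which loss is measured.** Section 4 concerns the generator's loss relative to its own training frequencies, which is what one can measure before the damage accumulates. The held-out loss of the final retrained model does register the missing items.

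**Conclusion.** In the memorization model, unbiasedness fixes the mean of every pool frequency but guarantees only a logarithmic error rate. The clean rate survives when the multipliers are dominated by one fixed law with finite $\mathbb E[R\log R]$. It cannot survive any positive relative strength, and $c\theta(\rho)$ is the best exponent that remains.

# A PROOFS

Put $t_n=\log(1/a_n)$. Then

$$a_n\le\frac k{1+k},\qquad \sum_{m<n}a_m=t_n+O(1),\qquad \sum_{m\ge n}a_m^2\le2a_n. \tag{8}$$

For $v,v'\ge0$, the bounds $\psi'\le1$ and $\sqrt{1+v}\le1+\sqrt v$ give

$$\psi(v+v')\le v^2+v',\qquad v-2\sqrt v\le\chi(v)\le v. \tag{9}$$

For nonnegative mean-one variables write $\mathrm{Ent}(r)=\mathbb E[r\log r]$. Jensen's inequality gives $\mathrm{Ent}(r)\ge-\log\Pr(r>0)$. Since $x\log x$ is convex and superadditive,

$$0\le\eta\,\mathrm{Ent}(r')+(1-\eta)\,\mathrm{Ent}(r'')-\mathrm{Ent}\big(\eta r'+(1-\eta)r''\big)\le\log2. \tag{10}$$

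We also use Ville's inequality: a nonnegative supermartingale satisfies $\Pr(\sup_nM_n\ge\lambda)\le\mathbb EM_0/\lambda$. In one-step calculations we drop the subscript $n$ and condition on $\mathcal F_n$.

**Proof of Lemma 1.** Since $Tf\sim\mathrm{Bin}(T,u)$, we have $\mathbb E\xi=Z/(1+Z)$ and $\mathbb E\xi^2\le(Z+Z^2)/(1+Z)^2=\mathbb E\xi$. Also $r\xi=Tq/(1+Z)\le T$, so $b\le a^2\,\mathbb E(r\xi)^2\le Ta^2$.

Let $\zeta=Tg/(1+Z)$ and $D=a(\zeta-\mathbb E\xi)$. Then $1+Z_{n+1}=(1+Z)(1+D)$, with $\mathbb ED=0$ and $-a\le D\le a\zeta$. The identity $1/(1+D)=1-D+\psi(D)$ gives

$$\mathbb E\frac1{1+D}\le1+\frac{a^2}{1-a}+\mathbb E\psi(a\zeta).$$

Given the training set and $q$, the variable $\zeta$ has mean $r\xi$. Its variance is at most $Tq/(k(1+Z)^2)$, whose expectation is at most $1/k$. Since $\psi''\le2$ on $[0,\infty)$, we get $\mathbb E\psi(a\zeta)\le b+a^2/k$. This proves the one-step bound.

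For (3), iterate it and use $(1-u)^T\le1/(1+Tu)$ together with the binomial bound $\mathbb E[1/(1+Z_0)]\le1/(Tp)$. □

**Proof of Lemma 2.** Let $D=a(Y-1)$, which has mean zero. Jensen's inequality over the batch gives

$$\mathbb E\sqrt{u_{n+1}}\le\sqrt u\;\mathbb E\sqrt{1+D}=\sqrt u\,\Big(1-\tfrac12\mathbb E\big(\sqrt{1+D}-1\big)^2\Big)\le\sqrt u\,e^{-d/2}.$$

So $\sqrt{u_n}\exp(\frac12\sum_{m<n}d_m)$ is a supermartingale with initial mean at most $\sqrt p$. Apply Ville's inequality at $\lambda=4\sqrt p$. □

**Proof of Lemma 3.** By (8), $\sum_{n:\,a_ny\ge1}a_n=\log_+y+O(1)$ for every $y\ge0$.

In the first sum, use $\psi(v)\le v$ on the terms with $a_nx\ge1$. These total at most $x\log_+x+Cx$. Use $\psi(v)\le v^2$ on the rest, which total at most $2x$ by (8).

In the second sum, put $y=(x-1)_+$ and keep only the terms with $a_ny\ge1$. Over these terms $\sum\sqrt{a_ny}\le2y$. By (9) they total at least $y\log_+y-Cy\ge x\log x-C(1+x)$. □

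**Proof of Theorem 1(a).** Take $R$ independent of everything else. Convexity gives $b\le\mathbb E\psi(aR\xi)$. Write $\psi(v)=v\sigma(v)$, where $\sigma(v)=v/(1+v)$ is concave and increasing. For fixed $v\ge0$ and $u>0$, Jensen's inequality under the law weighted by $\xi$ gives

$$\mathbb E\psi(v\xi)\le v\,\mathbb E[\xi]\;\sigma\big(v\,\mathbb E\xi^2/\mathbb E\xi\big)\le\psi(v).$$

If $u=0$ then $b=0$. Hence $b_n\le\mathbb E\psi(a_nR)$ always. By Lemma 3 these bounds sum to at most $I+C$, and (3) applies. □

**Proof of Theorem 1(b).** Fix an item with $p\le f_*/64$. If $u_0=0$ it never appears, so suppose $u_0>0$, in which case every $u_n>0$.

Let $s_n=\mathbb E[f\mathbf 1\{f\le f_*\}]/u$. Under the law weighted by $f$, the count $Tf$ is $1+\mathrm{Bin}(T-1,u)$. Markov's inequality gives

$$1-s_n\le Tu_n/\lfloor Tf_*\rfloor\le2u_n/f_*.$$

In the definition of $d_n$, replace $r$ by an independent $R$ when $f\le f_*$ and by $1$ otherwise. By convexity this cannot increase $d_n$. Jensen's inequality over $f$ then gives

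$$d_n\ge\mathbb E\chi\big(a_ns_n(R-1)\big)\ge s_n^2e_n,\qquad e_n:=\mathbb E\chi\big(a_n(R-1)\big).$$

The second step uses concavity of $\sqrt{1+v}-1$. By Lemma 3, $\sum_ne_n\ge I-C$.

Write $D_n=\sum_{m<n}d_m$. On the event (4) we have $1-s_n\le\frac12e^{-D_n}$. It follows that $e_n\le4d_n$ and

$$e_n-d_n\le2(1-s_n)e_n\le4d_ne^{-D_n}.$$

Since $d_n\le1$ by (9), comparison with an integral gives $\sum_nd_ne^{-D_n}\le e$. Therefore $\sum_nd_n\ge I-C$, and $\lim_nu_n\le Cpe^{-I}$ with probability at least $3/4$.

If also $p\le e^I/(3CT)$, then $\lim_n(1-u_n)^T\ge2/3$ on this event. The item's limiting probability of absence is therefore at least $1/2$. □

**Proof of Corollary 1.** Let $R_B$ equal $B$ with probability $1/B$ and $0$ otherwise. Every mean-one variable in $[0,B]$ is $\preceq R_B$. Conversely, conditioning on whether $r>0$ shows that $R_{1/\Pr(r>0)}\preceq r$. By (2), the window multiplier thus satisfies $r\preceq R_B$ always, and $R_{B/2}\preceq r$ when $f\le1/B$.

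Both orders are preserved by $r\mapsto1-\eta+\eta r$. By (10), both comparison laws then have $I=\eta\log B+O(1)$. Apply Theorem 1 with $f_*=1/B\ge B^\eta/T$, and then (1). □

**Lemma 4 (comparison with the flow).** *Write $\theta=\theta(\rho)$ and fix $x\in(0,\theta/\rho]$. Suppose $K\ge0$ and real numbers $y_0,\dots,y_T$ satisfy*

$$y_n\ge xL+\sum_{m<n}a_mF(t_m,y_m)-K\qquad(0\le n\le T).$$

*Then $y_T\ge xL/\theta-C(K+1)$. If the reverse inequalities hold with $+K$, then $y_T\le xL/\theta+C(K+1)$. Here $C=C(k,\rho,x)$.*

**Proof.** The function $F$ takes values in $[0,\rho]$ and is nondecreasing in $z$. It is continuous for $z>0$. Where it is positive, both partial derivatives have modulus at most $1/((1-\rho)z)$. For $w\ge xL$ and any real $y$, it follows that

$$F(t,w)-F(t,y)\le\tfrac CL(w-y)_+,\qquad F(t,y)-F(t,w)\le\tfrac CL(y-w)_+. \tag{11}$$

When $y<w/2$, the first bound uses only $F\le1$.

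Let $w(t)$ solve (7) with $w(0)=xL$, and put $s=t/w$. While $s<\rho$ we have $F=(\rho-s)/(1-s)$ and $w\,ds/dt=1-sF\ge1-\rho^2$. Since $w$ grows at most linearly, $s$ reaches $\rho$. Until then,

$$\frac{d\log w}{ds}=\frac F{1-sF}=\frac{\rho-s}{1-(1+\rho)s+s^2}.$$

By (6), $w$ reaches $xL/\theta$ at time $\rho xL/\theta\le L$, and it is constant afterwards. In particular $w(t_T)=xL/\theta$.

Since $t_{n+1}-t_n=a_n+O(a_n^2)$ and $F$ is Lipschitz along the solution,

$$w(t_n)=xL+\sum_{m<n}a_mF(t_m,w(t_m))+O(1).$$

By (11), $h_n=(w(t_n)-y_n)_+$ satisfies $h_n\le K+C+\frac CL\sum_{m<n}a_mh_m$. The discrete Gronwall inequality and $\sum_{m<T}a_m=L+O(1)$ give $h_T\le C(K+1)$. For the reverse case, use $(y_n-w(t_n))_+$. □

**Proof of Theorem 2(a).** We may take $\kappa_T\ge0$. Fix $x\in(\theta,\theta/\rho]$ and an item with $p\le T^{-x}$. Again we may suppose $u_0>0$. Put $y_n=\log(1/u_n)$. Since $Y=rf/u$, condition (5) gives

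$$\mathbb E[Y\log Y]=\mathbb E\Big[\frac fu\Big(I_n+\log\frac fu\Big)\Big]\ge\rho y-\kappa_T+(1-\rho)\,\mathrm{Ent}(f/u)\ge\rho y-\kappa_T .$$

Let $h=\mathbb E[Y\mathbf 1\{aY>L\}]$. Because $Y\le e^y$ and $\mathbb EY=1$,

$$\mathbb E[Y\log Y]\le(1-h)(t+\log L)+hy.$$

Combining the two displays gives $h(y-t)\ge\rho y-t-\kappa_T-\log L$. When $t<\rho y$ we have $y-t\ge(1-\rho)y$, so

$$h\ge F(t,y)-\frac{\kappa_T+\log L}{(1-\rho)y}.$$

When $t\ge\rho y$ we have $h\ge0=F(t,y)$.

On $\{aY>L\}$, (9) gives $\chi(a(Y-1))\ge aY(1-3/\sqrt L)$. Hence $d\ge a(h-3/\sqrt L)$.

On the event (4), every $y_n\ge xL-\log16$. Thus $d_n\ge a_n(F(t_n,y_n)-o(1))$, uniformly in $n$ and in the item. Substituting into (4) verifies the hypothesis of Lemma 4 with $K=o(L)$. So $y_T\ge(x/\theta-o(1))L$, and $Tu_T=o(1)$.

Each such item is therefore absent at generation $T$ with probability at least $3/4-o(1)$. By (1), $\mathbb E[E_T]=\Omega(T^{-cx})$. Let $x\downarrow\theta$. □

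**Proof of Theorem 2(b).** *Construction.* Take $T$ large enough that $1/L\le(1-\rho)/2$. At generation $n$, for the items in the training set, define

$$\eta_i=F\big(t_n,\log\tfrac1{f(i)}\big)+\tfrac1L,\qquad J=\sum_i\eta_if(i),\qquad B=\max\Big\{1,\frac1{a_nL}\Big\}.$$

Then $1/L\le J\le(1+\rho)/2$. Draw $U$ with $\Pr(U=i)=\eta_if(i)/J$, put $\tilde f(i)=(1-\eta_i)f(i)/(1-J)$, and output

$$q=J\delta_U+(1-J)\,W_B(\tilde f).$$

An item's multiplier is $r=\eta r'+(1-\eta)r''$, where $r'=J\mathbf 1\{U=i\}/(\eta f)$ and $r''\le B$ is its window multiplier. Both have mean one, so the generator is unbiased.

*Strength.* Let $z=\log(1/f)$. We have $\Pr(r'>0)\le Lf$ and, by (2), $\Pr(r''>0)\le La_n+2f/(1-\rho)$. So (10) gives

$$I_n\ge\eta z+(1-\eta)\min(t_n,z)-O(\log L).$$

The main term is nondecreasing in $\eta$, and it is at least $\rho z$ at $\eta=F(t_n,z)$. This proves (5).

*Error.* Fix $x\in(0,\theta)$, and let constants depend also on $\rho$ and $x$. For a fixed item put

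$$y_n=xL+\sum_{m<n}(b_m+C_0a_m^2).$$

By Lemma 1, $Te^{xL-y_n}/(1+Z_n)$ is a supermartingale with initial mean at most $1/p$. By Ville's inequality, outside an event of probability at most $T^{-x}/p$,

$$T/(1+Z_n)\le e^{y_n}\quad\text{for all }n. \tag{12}$$

The inequality at index $n$ is $\mathcal F_n$-measurable. When it holds, $\log(1/f_n)\le y_n+\log_+(1/\xi_n)$. Using (9), (11), the moment bounds of Lemma 1 and $\xi\log_+(1/\xi)\le1$,

$$b_n\le a_n^2B+a_n\mathbb E[\xi\eta]\le a_nF(t_n,y_n)+Ca_n/L+a_n^2 .$$

On (12), the reverse case of Lemma 4 therefore applies with $K=O(1)$, giving $y_T\le xL/\theta+C$. Since $b_n\le Ta_n^2$, (8) shows that all later increments total $O(1)$. Thus $1+Z_n\ge T^{1-x/\theta}/C$ for every $n$. Using $(1-u_n)^T\le e^{-Z_n}$,

$$\mathcal E\le\sum_i\min(p_i,T^{-x})+\exp\big(1-T^{1-x/\theta}/C\big)=O(T^{-cx}).$$

Let $x\uparrow\theta$ and combine with part (a). □

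**Proof of Theorem 3.** Put $\eta=1-e^{-\Lambda}$.

*Lower bound.* The burst generator has $r\ge1-\eta$, so it obeys the cap. Fix an item, and let $N_n$ be the event that it is not drawn as $U$ before generation $n$. When it is not drawn, $q=(1-\eta)f$. Hence

$$\mathbb E[u_{n+1};N_{n+1}]\le(1-\eta a_n)\,\mathbb E[u_n;N_n].$$

By (8), $\mathbb E[u_n;N_n]\le Cp(n+1)^{-\eta}$. This expectation also equals the probability that the item is first drawn at generation $n$. With $H=\sum_{j=1}^Tj^{-\eta}\ge T^{1-\eta}$,

$$\Pr(f_T>0)\le\sum_{n<T}\mathbb E[u_n;N_n]+T\,\mathbb E[u_T;N_T]\le2CpH .$$

Items with $p\le1/(4CH)$ are thus absent with probability at least $1/2$, and (1) gives $\mathcal E=\Omega(H^{-c})$. Finally, $H\asymp T^{1-\eta}$ for fixed $\eta<1$, and $H\asymp\log T$ for $\eta=1$.

*Upper bound for $\Lambda<\infty$.* Let $M_n=2+t_n^2$, and let $h$ be the mean of $(r-M_n)_+$ over the key. We have $\log r\le\log\min(r,M_n)+(r-M_n)_+/M_n$. Jensen's inequality then gives $-\Lambda\le\log(1-h)+1/M_n$, so $h\le\eta+1/M_n$. Splitting $r$ at $M_n$ in (9),

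$$b_n\le a_n^2M_n+a_n(\eta+1/M_n).$$

Both $\sum_na_n^2M_n$ and $\sum_na_n/M_n$ converge. Use this bound for $n<T$ and $b_n\le Ta_n^2$ afterwards. The total is at most $\eta L+C$, so (3) and (1) give $\mathcal E=O(T^{-c(1-\eta)})$.

*Upper bound for $\Lambda=\infty$.* Let $\nu_n=n+1/k$, write $(v)_T=v(v+1)\cdots(v+T-1)$, and define

$$V_n(u)=\frac{(\nu_n(1-u))_T}{(\nu_n)_T}=\prod_{j<T}\Big(1-\frac{\nu_nu}{\nu_n+j}\Big)\ \ge\ (1-u)^T .$$

On $[0,1]$ this is a product of nonnegative decreasing affine functions, so it is convex. We have $u_{n+1}=(\nu u+g)/(\nu+1)$, where $g\in[0,1]$ has mean $u$. By convexity, $\mathbb EV_{n+1}(u_{n+1})$ is largest when $g$ is Bernoulli. With $v=\nu(1-u)$,

$$\mathbb EV_{n+1}(u_{n+1})\le\frac{u\,(v)_T+(1-u)(v+1)_T}{(\nu+1)_T}=\frac{(v)_T\,(\nu+T)}{\nu\,(\nu+1)_T}=V_n(u).$$

Let $\ell=\sum_{j<T}(1+jk)^{-1}$, so that $\ell\le T$ and $\ell\asymp\log T$. Since $V_0(u)\le e^{-\ell u}$ and $Tu_0\sim\mathrm{Bin}(T,p)$,

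$$\mathbb E(1-u_n)^T\le\mathbb Ee^{-\ell u_0}\le\exp\big(-Tp(1-e^{-\ell/T})\big)\le e^{-p\ell/2}.$$

Therefore $\mathcal E\le\sum_i\min(p_i,2/\ell)=O((\log T)^{-c})$. □

**Proof of Proposition 1.** Let $A$ be the burst generator with share $1-\alpha$. Its loss is at most $\log(1/\alpha)$, and Theorem 3 gives $\mathcal E\asymp T^{-c\alpha}$.

Let $A'$ output $\varepsilon f+(1-\varepsilon)W_4(f)$, so its multiplier lies in $[\varepsilon,4]$. When $f(i)\le1/2$, (2) shows that the multiplier equals $\varepsilon$ with probability at least $1/4$. The loss is then at least $\frac14\log(1/\varepsilon)-\log4$, which exceeds $M+\log(1/\alpha)$ for small $\varepsilon$.

Since $r\preceq R_4$, Theorem 1(a) gives $\mathcal E=O(T^{-c})$ under $A'$. Jensen's inequality gives the matching bound $\mathcal E\ge\sum_ip_i(1-p_i)^T=\Omega(T^{-c})$. □
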